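\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Minimax Estimation under Design-Based Multi-Way Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how precisely an average treatment effect can be estimated when sampling and assignment are multi-way clustered and potential outcomes are fixed and bounded. Suppose the design applies a fixed rule to independent cluster shocks, which take finitely many values and are identically distributed within each dimension. Then the minimax mean squared error over all estimators is given by an explicit load-balancing problem, up to constants that depend only on the mechanism. The result holds for any number of dimensions and any cluster memberships, and treatment may be determined entirely by the cluster shocks. Two-way designs fall into six regimes. On a complete array with $m$ clusters per dimension, the rate is $m^{-d}$, where $d$ is the lowest degree of a function of the shocks that has nonzero mean and vanishes wherever one of the arms is observed. For unknown exchangeable designs on complete arrays, a crossed random effects predictor is minimax up to a factor that depends only on the number of dimensions.
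\end{abstract}

\section{Introduction}

Empirical researchers often cluster their standard errors on several dimensions, following \citet{cgm}. Building on \citet{aaiw}, \citet{yap23} justified this practice by the way units are sampled and assigned to treatment. With potential outcomes held fixed, the variance of the least squares estimator has a term for every dimension on which sampling or assignment is clustered. Later work treats M-estimators \citep{xuyap} and two-sided experiments \citep{tian}, and refines the conservative variance estimators that these settings require \citep{yap26}. These papers study given estimators. They leave open whether the loss of precision that a clustered standard error reports is imposed by the design, or is only a feature of the estimator. This paper settles that question, up to constants, for worst-case mean squared error with bounded outcomes.

The difficulty is to find a lower bound that holds for all estimators and matches an upper bound on every cluster structure. Classical minimax results for finite populations rely on symmetry between units \citep{bl}, which unbalanced clusters do not have. \citet{al} allow unequal probabilities but restrict attention to unbiased estimators, and their bound is attained only when inclusion is pairwise independent. \citet{khs} optimize over the design, whereas here the design is given. For a given design, \citet{cvv} compute a nearly optimal linear estimator by semidefinite programming, and ask which interpretable properties of a design determine its error. The closest result is the packing bound of \citet{ka}, which covers all estimators and uses the probability that a fixed set of outcomes is entirely unobserved. With crossed clusters, that bound can be of order $m^{-2}$ when the true risk is of order $m^{-1}$ (Appendix \ref{sec:calc}). The lower bounds in this paper instead perturb the outcomes in a direction that depends on the realized cluster shocks.

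The main result, Theorem \ref{thm:main}, concerns a fixed mechanism in which the shocks take finitely many values. The mechanism determines which variance components a weight can remove. Each unit must leave some components in place, and these add to the load of its clusters. The minimax risk is, up to constants, the smallest sum of squared loads divided by the squared population size. No condition is placed on the sizes of the clusters or on how they intersect. When no cluster dominates, the same quantity gives the order of the shortest valid confidence interval (Theorem \ref{thm:ci}).

The formula confirms part of the usual advice and overturns another part. Under two-way sampling, no estimator escapes either dimension. The same holds for the average treatment effect when a unit is treated if and only if both of its clusters are. In that design, however, if the whole population is observed, the effect of the realized assignment can be estimated as precisely as if the intersections of clusters had been randomized independently. No assumption such as parallel trends or constant effects is needed. There are also designs in which each unit can escape either dimension but not both, and their risk corresponds to none of the usual ways of clustering. With $K$ dimensions of $m$ clusters each on a complete array, assignment by majority vote gives a risk of order $m^{-\lceil K/2\rceil}$, although the usual clustered variance is of order $m^{-1}$.

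Three further results relax the assumptions. Theorem \ref{thm:local} allows arbitrary independent shocks, unit-specific rules and vanishing sampling rates, at the cost of a less explicit formula. Theorem \ref{thm:unknown} shows that the distribution of the shocks need not be known if the shocks are observed. Theorem \ref{thm:gls} requires no knowledge of the design when the array is complete and the design is exchangeable. It also gives an asymptotically sharp constant when the restriction on outcomes is a bound on their mean squares.

Several tools come from elsewhere. The variance decomposition is that of \citet{hoeffding}, and versions of it are standard for cross-classified sampling \citep{jcr} and two-sided experiments \citep{bajari}. Load balancing on graphs was studied by \citet{hajek}. The degree that governs complete arrays is a real-valued relative of algebraic immunity in cryptography, and the counting arguments in Corollary \ref{cor:balanced} follow \citet{cm} and \citet{dms}. The relaxation to correlation matrices and the use of Gaussian signs follow \citet{nesterov} and \citet{cvv}. The link between randomization and crossed random effects goes back to \citet{nelder}. The sharp constant is obtained from the van Trees inequality \citep{gl}, in the spirit of \citet{pinsker}.

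\section{Setting}

A population has $n$ units with nonstochastic potential outcomes $y_i(0),y_i(1)\in[-1,1]$. Let $R_i$ be the sampling indicator and $W_i$ the treatment indicator. The outcome $Y_i=y_i(W_i)$ is observed when $R_i=1$, so $O_{iw}:=R_i1\{W_i=w\}$ indicates that $y_i(w)$ is observed. The estimands are
\[
\mu_w:=\frac1n\sum_{i=1}^n y_i(w),\qquad \tau:=\mu_1-\mu_0 .
\]

There are $K$ clustering dimensions, each a partition of the units, and $g_k(i)$ is the cluster of unit $i$ on dimension $k\in[K]:=\{1,\dots,K\}$. For $T\subseteq[K]$, let $\cC_T$ be the partition that groups units sharing a cluster on every dimension in $T$, and let $c_T(i)$ be the group containing $i$. The partition $\cC_\emptyset$ has a single group. Cluster $g$ on dimension $k$ receives a random shock $A_{kg}$, and $A_i:=(A_{kg_k(i)})_{k\in[K]}$ collects the shocks of unit $i$. Randomization at the unit level is represented by a dimension whose clusters are singletons.

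\begin{assumption}\label{as:shocks}
The shocks $A_{kg}$ are mutually independent, and $(R_i,W_i)=\phi_i(A_i)$ for measurable rules $\phi_i$.
\end{assumption}

\begin{assumption}\label{as:finite}
The shocks on dimension $k$ have a common distribution $\nu_k$ with finite support $\Omega_k$, and $\phi_i=\phi$ for all $i$. For $w=0,1$, the set $D_w:=\{a\in\prod_k\Omega_k:\phi(a)=(1,w)\}$ is nonempty.
\end{assumption}

I call $(K,\nu_1,\dots,\nu_K,\phi)$ the \emph{mechanism}, and the partitions the \emph{cluster structure}. Under Assumption \ref{as:finite}, $C$ denotes a constant that depends only on the mechanism, and $x\asymp x'$ means $x/C\le x'\le Cx$.

An estimator is any function of the indicators $O_{iw}$ and the observed outcomes. It may depend on the design and on the cluster structure of the whole population. The minimax risk of an estimand $\beta$ is
\[
\cR(\beta):=\inf_{\hat\beta}\ \sup_{y\in[-1,1]^{2n}}E(\hat\beta-\beta)^2 .
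\]
Revealing the shocks does not change $\cR$. An estimator that uses them can be replaced by its conditional expectation given the indicators, which involves no unobserved outcome and has no larger risk.

Setting the outcomes of one arm to zero gives the first inequality below, and subtracting two estimators gives the second:
\begin{equation}\label{eq:arms}
\max_w\cR(\mu_w)\le\cR(\tau)\le2\cR(\mu_0)+2\cR(\mu_1).
\end{equation}
Hence it suffices to study one arm. When the arm is fixed, I write $y_i$, $O_i$, $D$ and $\mu$ without the index $w$. The control arm is also of interest by itself. If every unit is sampled, the effect of the realized assignment is
\begin{equation}\label{eq:realized}
\frac1n\sum_iW_i\{y_i(1)-y_i(0)\}=\frac1n\sum_iY_i-\mu_0 ,
\end{equation}
so its minimax risk is $\cR(\mu_0)$. This quantity is the average effect on the treated multiplied by the treated share.

\subsection{Sampling and Assignment Mechanisms}

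The sampling and assignment mechanisms described by \citet{yap23} satisfy Assumption \ref{as:shocks} with three dimensions: $G$, $H$ and the units. Write their shocks as $A_g$, $B_h$ and $e_i$. Sampling may depend on $A_g$ and assignment on $B_h$, or either may depend on both. In the product mechanism, $W_i=1\{e_i<A_gB_h\}$ with $e_i$ uniform on $[0,1]$. If $A_g$ and $B_h$ take finitely many values, then $e_i$ can be discretized, as Assumption \ref{as:finite} requires. With binary shocks this is the AND design, $W_i=A_gB_h$.

Another example is the \emph{alignment} design, $W_i=1\{A_g=B_h\}$. It describes treatments defined by a match, such as whether the two officials responsible for a locality belong to the same party.

\subsection{Removable Clustering}

Consider an estimator $n^{-1}\sum_i\gamma_iy_i$, where the weight $\gamma_i$ is a square-integrable function of $A_i$ that is zero when $O_i=0$. I call such weights \emph{local}. For a function $f$ of $A_i$, its Hoeffding component on $T$ is
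\[
P_Tf:=\sum_{U\subseteq T}(-1)^{|T|-|U|}E[f\mid A_{kg_k(i)},\,k\in U].
\]
Components that involve different sets of shocks are orthogonal. Hence,
\begin{equation}\label{eq:hoeffding}
E\Big(\sum_i\gamma_iy_i-n\mu\Big)^2=\sum_{T\subseteq[K]}\sum_{c\in\cC_T}E\Big(\sum_{i\in c}y_iP_T(\gamma_i-1)\Big)^2 .
\end{equation}
The term for $T=\emptyset$ is the squared bias. Every other term is a variance clustered on the intersection of the dimensions in $T$, and a suitable weight may set it to zero.

Under Assumption \ref{as:finite}, let $A$ have distribution $\nu:=\nu_1\times\dots\times\nu_K$, let $A_T$ be its coordinates in $T$, and let $\cT$ be the collection of nonempty subsets of $[K]$.

\begin{definition}
A family $\cA\subseteq\cT$ is \emph{removable} if some function $\gamma$ vanishes outside $D$ and satisfies $E\gamma(A)=1$ and $E[\gamma(A)\mid A_T]=1$ for every $T\in\cA$.
\end{definition}

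The function $\gamma$ may take negative values. The empty family is removable by the Horvitz--Thompson weight $1_D/\nu(D)$, and subfamilies of removable families are removable. The following lemma identifies the only obstruction.

\begin{lemma}\label{lem:dual}
A family $\cA$ is not removable if and only if there are functions $p_T$ such that $p(a)=\sum_{T\in\cA}p_T(a_T)$ vanishes on $D$ and $Ep(A)=1$.
\end{lemma}

Such a $p$ is a pattern of cluster effects that changes the population mean and leaves every observed outcome unchanged.

\section{Minimax Risk and Estimators}

This section first derives the minimax risk under Assumption \ref{as:finite}. It then turns to confidence intervals, and to mechanisms that are more general or unknown.

\subsection{Minimax Risk for Arbitrary Cluster Structures}\label{sec:risk}

A union of removable families need not be removable, so each unit faces a choice. An \emph{allocation} gives unit $i$ a probability distribution $\theta_i$ over the removable families. Let $\theta_{iT}:=\sum_{\cA:\,T\notin\cA}\theta_i(\cA)$ be the fraction of component $T$ that the unit leaves in place. The \emph{load} of a group $c\in\cC_T$ is $\ell_{Tc}:=\sum_{i\in c}\theta_{iT}$. Define
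\begin{equation}\label{eq:load}
\Lambda:=\min_{\theta}\sum_{T\in\cT}\sum_{c\in\cC_T}\ell_{Tc}^2 .
\end{equation}
For a fixed mechanism, this is a convex quadratic program with $O(n)$ variables. Fix a function $\gamma^{\cA}$ as in the definition for every removable family, take an optimal allocation, and set
\begin{equation}\label{eq:est}
\hat\mu:=\frac1n\sum_i\gamma_iy_i,\qquad\gamma_i:=\sum_{\cA}\theta_i(\cA)\gamma^{\cA}(A_i).
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:shocks} and \ref{as:finite}, $\hat\mu$ is unbiased, and for every $n$ and every cluster structure,
\[
\frac{\Lambda}{Cn^2}\le\cR(\mu)\le\sup_yE(\hat\mu-\mu)^2\le\frac{C\Lambda}{n^2}.
\]
Consequently, $\cR(\tau)\asymp(\Lambda_0+\Lambda_1)/n^2$, where $\Lambda_w$ is the value of \eqref{eq:load} for arm $w$.
\end{theorem}

The lower bound applies to all estimators, including biased and nonlinear ones. Fixed effects, matrix completion and outcome modelling can improve on the worst-case risk of \eqref{eq:est} by at most a constant factor.

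For two-way clustering, the theorem gives a complete classification. Let the dimensions be $G$, $H$ and the units. Let $S_G$, $S_H$ and $S_M$ be the sums of squared sizes of the $G$ clusters, the $H$ clusters and their intersections. Further, define
\[
S_*:=\min_{x\in[0,1]^n}\ \sum_g\Big(\sum_{i\in g}x_i\Big)^2+\sum_h\Big(\sum_{i\in h}(1-x_i)\Big)^2 .
\]
The \emph{support graph} of an arm is the bipartite graph on $\Omega_G$ and $\Omega_H$ that joins $a$ and $b$ when $P(O_i=1\mid A_g=a,B_h=b)>0$. A connected component is \emph{balanced} if its vertices in $\Omega_G$ and its vertices in $\Omega_H$ have the same total probability.

\begin{corollary}\label{cor:twoway}
Under Assumptions \ref{as:shocks} and \ref{as:finite} with these three dimensions, the order of $n^2\cR(\mu)$ is as follows, uniformly over cluster structures.
\begin{center}\normalfont
\begin{tabular}{lll}
\toprule
&Support graph&Order\\
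\midrule
(i)&Isolated vertices on both sides&$S_G+S_H$\\
(ii)&Isolated vertices in $\Omega_G$ only&$S_G$\\
(iii)&Isolated vertices in $\Omega_H$ only&$S_H$\\
(iv)&No isolated vertex, some component not balanced&$S_*$\\
(v)&All components balanced, graph not complete&$S_M$\\
(vi)&Complete&$n$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

Case (vi) is overlap conditional on the cluster shocks, where inverse probability weighting suffices. Case (v) shows that overlap is not needed to remove both dimensions. In case (iv), each unit must be charged to one of its two clusters, and the best way to do so can be much better than charging all units to the same dimension. For instance, take $L$ clusters of size $L$ on $G$ whose units are singletons on $H$, and $L$ more with the roles reversed. Then $S_G$ and $S_H$ are of order $n^{3/2}$, while $S_*\le n$.

With more dimensions, a hierarchy of rates appears. Say that a function of $A$ has \emph{degree} at most $d$ if it is a sum of functions that each depend on at most $d$ coordinates. Let $d_w\in\{1,\dots,K\}$ be the lowest degree of a function that vanishes on $D_w$ and has nonzero mean.

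\begin{corollary}\label{cor:balanced}
Suppose Assumptions \ref{as:shocks} and \ref{as:finite} hold, every dimension has $m$ clusters, and each of the $m^K$ intersections contains one unit. Then
\[
\cR(\mu_w)\asymp m^{-d_w},\qquad\cR(\tau)\asymp m^{-\min(d_0,d_1)} .
\]
If, in addition, the shocks are binary and every unit is sampled, then:
\begin{enumerate}
\item The rule that treats a unit when at least $j$ of its shocks equal one, for $1\le j\le K$, has $d_0=j$ and $d_1=K-j+1$.
\item For Lebesgue-almost every vector of shock probabilities, every rule has $\min(d_0,d_1)\le\lceil K/2\rceil$. Majority rule attains this bound.
\item With probabilities $1/2$, the rule that treats a unit when its shocks have an odd sum has $d_0=d_1=K$.
\end{enumerate}
\end{corollary}

In the $K$-way AND design, $j=K$. The average treatment effect then has risk of order $1/m$, while the effect \eqref{eq:realized} of the realized assignment has risk of order $1/n$.

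\subsection{Confidence Intervals}\label{sec:ci}

The optimal loads in \eqref{eq:load} are unique, because the objective is strictly convex in the loads. At these loads, define the cost of unit $i$ and the largest cost share of a cluster by
\begin{equation}\label{eq:cost}
t_i:=\min_{\cA\text{ removable}}\ \sum_{T\in\cT\setminus\cA}\ell_{Tc_T(i)},\qquad s:=\frac1\Lambda\max_{k,g}\sum_{i:\,g_k(i)=g}t_i .
\end{equation}
The proof of Theorem \ref{thm:main} shows that $\sum_it_i=\Lambda$, so $s\le1$. On the arrays of Corollary \ref{cor:balanced}, symmetry gives $s=1/m$. With $\gamma_i$ from \eqref{eq:est}, let
\[
\hat V:=\sum_{i,j}\frac{O_iO_j}{E[O_iO_j]}\Cov(\gamma_i,\gamma_j)\,y_iy_j .
\]

\begin{theorem}\label{thm:ci}
Suppose Assumptions \ref{as:shocks} and \ref{as:finite} hold and the shocks are observed. Let $\alpha\in(0,1)$.
\begin{enumerate}
\item For every $y$, the interval $\hat\mu\pm n^{-1}\{(\max(\hat V,0)+s^{1/3}\Lambda)/\alpha\}^{1/2}$ covers $\mu$ with probability at least $1-\alpha-Cs^{1/3}$. Its length is at most $C\sqrt{\Lambda/\alpha}/n$.
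\item There is $\kappa>0$, depending only on $\alpha$ and the mechanism, with the following property. If $s\le\kappa$, every interval that covers $\mu$ with probability at least $1-\alpha$ for all $y$ has worst-case expected length at least $\kappa\sqrt\Lambda/n$.
\end{enumerate}
\end{theorem}

If $s$ is small in both arms, the optimal length for $\tau$ is therefore of order $\sqrt{\Lambda_0+\Lambda_1}/n$. The upper bound combines the two intervals by Bonferroni's inequality, and the lower bound sets one arm to zero. The critical value in the first part comes from Chebyshev's inequality, and only the order of the length is claimed to be optimal. Section \ref{sec:examples} shows that $\hat\mu$ need not be asymptotically normal.

\subsection{General and Unknown Mechanisms}\label{sec:general}

The constants in Theorem \ref{thm:main} depend on the mechanism, so the theorem does not cover continuous shocks or sampling rates that tend to zero. The next result does. Let $\Gamma$ be the space of local weights, and define
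\[
\Phi:=\inf_{\gamma\in\Gamma}\ \sum_{T\subseteq[K]}\sum_{c\in\cC_T}\ \max_{y\in[-1,1]^c}E\Big(\sum_{i\in c}y_iP_T(\gamma_i-1)\Big)^2 .
\]

\begin{theorem}\label{thm:local}
If the shocks are independent and each $O_i$ is a function of $A_i$, as under Assumption \ref{as:shocks}, then
\[
\frac{2}{\pi}\,2^{-K}\,\Phi\le n^2\cR(\mu)\le\Phi .
\]
\end{theorem}

Hence a weight that looks only at a unit's own $K$ shocks loses at most a factor that depends on $K$. As an application, suppose $O_i=\prod_kA_{kg_k(i)}$ with Bernoulli$(q_k)$ shocks, $q_k>0$, as in multi-way sampling with independent assignment. The only local weights are $x_iO_i/\prod_kq_k$ for constants $x_i$, so
\[
\Phi=\min_{x\in[0,1]^n}\Big(\sum_i(1-x_i)\Big)^2+\sum_{T\in\cT}\prod_{k\in T}\frac{1-q_k}{q_k}\sum_{c\in\cC_T}\Big(\sum_{i\in c}x_i\Big)^2 .
\]
A Horvitz--Thompson estimator with shrinkage factors $x_i$ is then minimax up to a constant, uniformly over sampling rates and cluster structures.

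In natural experiments, the rule and the shocks may be known while the distribution of the shocks is not. This does not change the rate.

\begin{theorem}\label{thm:unknown}
Suppose Assumptions \ref{as:shocks} and \ref{as:finite} hold and the shocks are observed. There is an estimator that does not depend on $\nu$ and has worst-case risk at most $C\Lambda/n^2$ for every $\nu$ with the given supports. Here $C$ and $\Lambda$ are evaluated at the true $\nu$.
\end{theorem}

On a complete array, nothing about the design needs to be known beyond symmetry.

\begin{assumption}\label{as:exch}
Dimension $k$ has $m_k\ge2$ clusters, and each of the $\prod_km_k$ intersections contains one unit. The distribution of $(O_i)_{i\le n}$ is invariant to relabelling the clusters on each dimension separately.
\end{assumption}

This assumption restricts the design and not the outcomes. It allows any additional randomization at the unit level that respects the symmetry. Let $\Pi_U$ be the analysis-of-variance projection on the interaction of the dimensions in $U$, which has rank $f_U:=\prod_{k\in U}(m_k-1)$. For a matrix $\Sigma$, consider the estimator $n^{-1}\hat\gamma'y$, where
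\begin{equation}\label{eq:gls}
\hat\gamma\ \text{ minimizes }\ (\gamma-\one)'\Sigma(\gamma-\one)\ \text{ subject to }\gamma_i=0\text{ whenever }O_i=0 .
\end{equation}
This is the best linear predictor of $\mu$ in a random effects model with covariance $\Sigma$. The model is not assumed to hold.

\begin{theorem}\label{thm:gls}
Suppose Assumption \ref{as:exch} holds.
\begin{enumerate}
\item Let $\Sigma_{ij}$ be the number of sets $T\subseteq[K]$ with $c_T(i)=c_T(j)$. Then the worst-case risk of $n^{-1}\hat\gamma'y$ over $[-1,1]^n$ is at most $(\pi/2)4^K\cR(\mu)$.
\item Suppose at least one unit is observed with probability one. Fix $\sigma_U>0$ for $U\in\cT$, and replace the bound $|y_i|\le1$ by the bounds $|\Pi_Uy|^2/f_U\le\sigma_U^2$ for $U\in\cT$. Let $\Sigma=\sum_{U\in\cT}\sigma_U^2\Pi_U$, and add the constraint $\one'\gamma=n$ to \eqref{eq:gls}. Then the worst-case risk of $n^{-1}\hat\gamma'y$ over this class is at most
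\[
\big\{1+(\min_km_k-1)^{-1/2}\big\}^4
\]
times the minimax risk over the class among all estimators.
\end{enumerate}
\end{theorem}

The factor in the second part tends to one as every dimension grows, uniformly over exchangeable designs. Designs that can leave the arm empty are covered by conditioning on its being nonempty, which preserves Assumption \ref{as:exch}.

\section{Examples}\label{sec:examples}

This section applies the results to specific designs. All figures come from exact formulas, derived in Appendix \ref{sec:calc}. Table \ref{tab:designs} follows from Corollary \ref{cor:twoway}.

\begin{table}[ht]
\centering
\small
\caption{Order of $n^2$ times the minimax risk}\label{tab:designs}
\begin{tabular}{llcc}
\toprule
Sampling&Assignment&$\mu_1$ and $\tau$&$\mu_0$\\
\midrule
On $G$ and $H$&Independent over units&$S_G+S_H$&$S_G+S_H$\\
On $G$&Whole $H$ clusters&$S_G+S_H$&$S_G+S_H$\\
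On $G$&Probability $B_h\in(0,1)$&$S_G$&$S_G$\\
All units&Probability $A_gB_h\in(0,1)$&$n$&$n$\\
All units&AND&$S_G+S_H$&$S_M$\\
All units&Alignment, $q_A\notin\{q_B,1-q_B\}$&$S_*$&$S_*$\\
All units&Alignment, $q_A=q_B=1/2$&$S_M$&$S_M$\\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.85\textwidth}{Notes: Clusters are sampled independently at fixed rates in $(0,1)$, and all cluster shocks take finitely many values. In the alignment design, the shocks are Bernoulli with means $q_A$ and $q_B$.}
\end{table}

The second and third rows show that sampling and assignment on different dimensions do not by themselves make both dimensions unavoidable. The assignment dimension can be removed when every cluster treats its units with a probability strictly between zero and one.

Next, consider the AND design with Bernoulli$(q)$ shocks. The control weight
\[
\gamma_i=1-\frac{(A_g-q)(B_h-q)}{(1-q)^2}
\]
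is zero on treated units and removes both dimensions. The resulting estimator of \eqref{eq:realized} is $q^2$ times an inverse-probability-weighted difference in differences. Take a $1000\times1000$ array and $q=1/\sqrt2$, the balanced population and AND probability used by \citet{yap23}. Let $y_i(0)$ equal $1$ on half of the $G$ clusters and $-1$ on the others. The Horvitz--Thompson estimator of $\mu_0$, which here is also the linear approximation to the control sample mean, has variance $4.1\times10^{-4}$. The weight above gives $5.8\times10^{-6}$, about seventy times smaller, and gives no more than that on any population with $|y_i(0)|\le1$. If $y_i(0)=1$ for all $i$, its error is a multiple of the product of two independent centered sample means. The limit is then a product of normals, as in \citet{menzel}.

Finally, the integer exponents in Corollary \ref{cor:balanced} depend on the shocks taking finitely many values. Consider the product mechanism on an $m\times m$ array with every unit sampled. If $P(A_g\le x)=P(B_h\le x)=x^b$ on $[0,1]$ for a fixed $b\in(0,1)$, then $\cR(\mu_1)$ is of order $m^{-1-b}$. Every exponent between the clustered and the unclustered rate therefore occurs.

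Knowledge of the design has so far been used to choose the dimensions on which to cluster a standard error. The same knowledge determines whether a different estimator would make that clustering unnecessary. For mechanisms that satisfy Assumption \ref{as:finite}, the question reduces to the linear algebra of Lemma \ref{lem:dual}, and the clustering that remains is measured by \eqref{eq:load}.

\appendix

\section{Calculations for the Examples}\label{sec:calc}

\paragraph{AND design.} On an $m\times m$ array, the weight in Section \ref{sec:examples} has $\gamma_i-1=P_{\{G,H\}}\gamma_i$, with variance $q^2/(1-q)^2=3+2\sqrt2$. By \eqref{eq:hoeffding}, its risk is $(3+2\sqrt2)m^{-4}\sum_iy_i^2$. The Horvitz--Thompson weight is $2(1-A_gB_h)$. Its one-way components each have variance $4q^3(1-q)=\sqrt2-1$, and its interaction has variance $3-2\sqrt2$. For the stated outcomes, the sums over $H$ clusters are zero, so its variance is $(\sqrt2-1)/m+(3-2\sqrt2)/m^2$.

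\paragraph{Continuous shocks.} Let $m\ge2$. For the lower bound, give each $G$ cluster an independent random sign as its treated outcome. A cluster has no treated unit with probability at least $m^{-b}(1-1/m)^m\ge m^{-b}/4$. Each such cluster adds $m^{-2}$ to the posterior variance of $\mu_1$, so $\cR(\mu_1)\ge m^{-1-b}/4$.

For the upper bound, let $\psi(x)=1\{x>1/m\}/(1-m^{-b})$ and $\psi_0(x)=1\{x>1/2\}/(1-2^{-b})$, and use
\[
\gamma_i=\frac{W_i}{A_gB_h}\big\{\psi(A_g)\psi_0(B_h)+\psi_0(A_g)\psi(B_h)-\psi_0(A_g)\psi_0(B_h)\big\}.
\]
Then $E[\gamma_i\mid A_g]=\psi(A_g)$ and $E[\gamma_i\mid B_h]=\psi(B_h)$, which have mean one and variance $O(m^{-b})$. Also, $E\gamma_i^2=O(\int_{1/m}^1x^{b-2}dx)=O(m^{1-b})$. By \eqref{eq:hoeffding}, the risk is at most $2\Var\psi(A_g)/m+E\gamma_i^2/m^2=O(m^{-1-b})$.

\paragraph{Comparison with the packing bound.} Consider the treated arm of the binary alignment design on an $m\times m$ array with $q_A\ne q_B$. The $2m$ loads in $S_*$ sum to $n$, so $n^2/(2m)\le S_*\le n^2/m$ and $\cR(\mu_1)\asymp1/m$. The packing bound of \citet[equation (1)]{ka} is at most $n^{-2}\sum_j|J_j|^2P(\text{no unit of }J_j\text{ is treated})$ for disjoint sets $J_j$. A set $J$ meets at least $\sqrt{|J|}$ clusters on one of the dimensions. Conditioning on the shocks of the other dimension shows that the probability is at most $\rho^{\sqrt{|J|}}$, where $\rho=\max(q_A,1-q_A,q_B,1-q_B)<1$. Since $x\rho^{\sqrt x}$ is bounded, the packing bound is $O(1/n)=O(m^{-2})$.

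\section{Proofs}

In every lower bound, the outcomes of the other arm are set to zero. I write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the $L^2$ norm.

\subsection{Proofs for Sections 2 and \ref{sec:risk}}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
If $\cA$ is empty, both statements are false. Otherwise, work in the finite-dimensional space $L^2(\nu)$. Let $F$ be the span of the functions of $a_T$ for $T\in\cA$, which contains the constants. Let $F_D$ be the space of functions that vanish outside $D$. The family is removable if and only if $\gamma-1\perp F$ for some $\gamma\in F_D$, that is, if and only if $1\in F_D+F^\perp$. This fails exactly when $1$ is not orthogonal to $(F_D+F^\perp)^\perp=F_D^\perp\cap F$. The last space consists of the members of $F$ that vanish on $D$.
\end{proof}

The next lemma turns a direction that the data cannot see into a lower bound.

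\begin{lemma}\label{lem:hidden}
Let $Z$ be a random element that determines all the indicators and whose distribution does not depend on $y$. Let $M$ be a nonrandom matrix with $n$ rows, each of squared norm $\lambda>0$. Suppose the vector $u=u(Z)$ satisfies $0<E|u|^2<\infty$, and $O_i(Mu)_i=0$ almost surely for all $i$. Then
\[
n^2\cR(\mu)\ge\frac{2}{\pi\lambda}\,\frac{(E[\one'Mu])^2}{E|u|^2}.
\]
\end{lemma}

\begin{proof}
Let $\xi$ be a standard normal vector independent of $Z$, and use the prior $y_i=\operatorname{sign}((M\xi)_i)$. Let $\delta$ be an estimator of $\one'y$ with finite worst-case risk. Condition on a value of $Z$ with $u\ne0$, and put $\zeta=u'\xi/|u|$. Since $Mu$ vanishes on the observed units, the observed outcomes are functions of $\xi-\zeta u/|u|$, which is independent of $\zeta$. Hence $E[\zeta\delta\mid Z]=0$. By joint normality,
\[
E[\zeta y_i\mid Z]=\sqrt{\frac{2}{\pi\lambda}}\ \frac{(Mu)_i}{|u|}.
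\]
As $\zeta$ has unit variance, the Cauchy--Schwarz inequality gives
\[
|u|\,\big\{E[(\delta-\one'y)^2\mid Z]\big\}^{1/2}\ge\sqrt{\frac{2}{\pi\lambda}}\ |\one'Mu| .
\]
This also holds when $u=0$. Take expectations and apply the Cauchy--Schwarz inequality again. The result follows because the worst-case risk is at least the average risk under the prior.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Upper bound.} Each $\gamma_i$ vanishes when $O_i=0$ and has mean one, so $\hat\mu$ is unbiased. If $T\in\cA$, then $P_T\gamma^\cA=P_TE[\gamma^\cA\mid A_T]=0$. Therefore
\begin{equation}\label{eq:comp}
\|P_T\gamma_i\|\le\theta_{iT}\max_\cA\|\gamma^\cA\|\qquad(T\in\cT).
\end{equation}
By \eqref{eq:hoeffding} and the triangle inequality, $n^2E(\hat\mu-\mu)^2\le C\sum_{T,c}\ell_{Tc}^2=C\Lambda$.

\emph{Lower bound, step 1: costs.} The derivative of the objective in \eqref{eq:load} with respect to $\theta_i(\cA)$ is $2\sum_{T\in\cT\setminus\cA}\ell_{Tc_T(i)}$. An optimal $\theta_i$ is thus supported on the families that attain the minimum $t_i$ in \eqref{eq:cost}. Hence,
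\begin{equation}\label{eq:kkt}
t_i=\sum_{T\in\cT}\theta_{iT}\,\ell_{Tc_T(i)},\qquad\sum_it_i=\sum_{T,c}\ell_{Tc}^2=\Lambda .
\end{equation}
The other arm has positive probability, so $\nu(D)<1$ and no removable family contains $[K]$. It follows that $t_i\ge\ell_{[K]c_{[K]}(i)}\ge1$.

\emph{Step 2: an obstruction for each unit.} Let
\[
\cH_i:=\{T\in\cT:\ell_{Tc_T(i)}\ge2^{-K}t_i\}
\]
be the components on which unit $i$ faces a heavy load. If $\cH_i$ were removable, \eqref{eq:cost} would give $t_i\le(2^K-1)2^{-K}t_i$, which is false. So $\cH_i$ is not removable.

For every family $\cH$ that is not removable, fix a function $p^\cH=\sum_{T\in\cH}p_T^\cH$ as in Lemma \ref{lem:dual}, and put $p_T^\cH=0$ for $T\notin\cH$. These finitely many functions $p_T^\cH$ are bounded in absolute value by a constant $C_0$ that depends only on the mechanism.

\emph{Step 3: the hidden direction.} Let $r_i$ be the largest power of two that does not exceed $t_i$. The columns of $M$ are indexed by the distinct tuples of the form $(\cH_i,r_i,T,c_T(i))$ with $i\le n$ and $T\in\cT$. Row $i$ has a one in each of its own $2^K-1$ tuples and zeros elsewhere. For $c\in\cC_T$, let $A_{Tc}$ be the shocks on the dimensions in $T$ shared by the units of $c$. Define
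\[
u_{(\cH,r,T,c)}:=r\,p_T^\cH(A_{Tc}).
\]
Then $(Mu)_i=r_i\,p^{\cH_i}(A_i)$, which is zero when $O_i=1$. By \eqref{eq:kkt},
\begin{equation}\label{eq:gain}
E[\one'Mu]=\sum_ir_i\ge\Lambda/2 .
\end{equation}

\emph{Step 4: its length.} Suppose the coordinate $(\cH,r,T,c)$ of $u$ is nonzero. Then some $i\in c$ has $r_i=r$ and $T\in\cH=\cH_i$, so $r\le t_i\le2^K\ell_{Tc}$. The squares of the powers of two not exceeding $x$ sum to at most $4x^2/3$, and there are fewer than $2^{2^K}$ families. Hence, for every value of the shocks,
\begin{equation}\label{eq:length}
|u|^2\le\tfrac43\,4^K2^{2^K}C_0^2\sum_{T,c}\ell_{Tc}^2=:C_1\Lambda .
\end{equation}
Lemma \ref{lem:hidden}, with \eqref{eq:gain} and \eqref{eq:length}, gives $n^2\cR(\mu)\ge\Lambda/(2^{K+1}\pi C_1)$. The statement for $\tau$ follows from \eqref{eq:arms}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:twoway}]
For any $x\in[0,1]^n$, the objective in $S_*$ does not increase if each cluster is split into its intersections. An intersection of size $N$ then contributes at least $N^2/2$. Hence $n\le S_M\le2S_*\le2\min(S_G,S_H)$. In \eqref{eq:load}, the set $\{G,H\}$ contributes at most $S_M$, and the four sets that contain the unit dimension contribute at most $4n$ in total.

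By Lemma \ref{lem:dual}, the family $\{\{G\}\}$ is removable if and only if $\Omega_G$ has no isolated vertex, and likewise for $H$. A function $p_G(a)+p_H(b)$ vanishes on all edges if and only if, on each component, $p_G$ equals a constant and $p_H$ equals its negative. All such functions have mean zero exactly when every component is balanced. This is therefore the condition for $\{\{G\},\{H\}\}$ to be removable. Finally, a family containing $\{G,H\}$ can be removable only if the graph is complete. In that case $\gamma=O_i/P(O_i=1\mid A_g,B_h)$ removes $\{G\}$, $\{H\}$ and $\{G,H\}$ together.

If no removable family contains $T$, then $\ell_{Tc}=|c|$ for every allocation. This gives the lower bounds in (i), (ii), (iii), (v) and (vi). The matching upper bounds follow by giving every unit the family $\emptyset$, $\{\{H\}\}$, $\{\{G\}\}$, $\{\{G\},\{H\}\}$ and $\{\{G\},\{H\},\{G,H\}\}$, respectively. In (iv), no removable family contains both $\{G\}$ and $\{H\}$. So $\theta_{i\{G\}}+\theta_{i\{H\}}\ge1$, and $\Lambda\ge S_*$. Giving unit $i$ the family $\{\{H\}\}$ with probability $x_i$, and $\{\{G\}\}$ otherwise, shows that $\Lambda\le S_*+5S_M\le11S_*$.
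\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:balanced}]
Write $d=d_w$. By Lemma \ref{lem:dual}, $\{T\in\cT:|T|<d\}$ is removable. Giving it to every unit yields $\Lambda\le\sum_{|T|\ge d}n^2m^{-|T|}\le2^Kn^2m^{-d}$. The family $\{T\in\cT:|T|\le d\}$ is not removable, so every removable family omits one of its members. Hence $\sum_{1\le|T|\le d}\sum_c\ell_{Tc}\ge n$. This sum has at most $2^Km^d$ terms, so $\Lambda\ge2^{-K}n^2m^{-d}$ by the Cauchy--Schwarz inequality. Theorem \ref{thm:main} gives the rates.

With binary shocks, degree is the degree as a multilinear polynomial. For the first claim, $a_1\cdots a_j$ vanishes on $D_0$ and has positive mean. A nonzero polynomial of degree less than $j$ is nonzero at the indicator vector of any of its monomials of lowest degree, and that vector lies in $D_0$. So $d_0=j$. Exchanging zeros and ones gives $d_1=K-j+1$.

For the second claim, one of the sets $D_w$ has at most $2^{K-1}$ points. The polynomials of degree at most $\lceil K/2\rceil$ form a space of larger dimension, so a nonzero one vanishes on $D_w$. Its mean is its value at the vector of shock probabilities, which is nonzero almost everywhere. There are finitely many rules, so one null set serves for all of them. Majority rule has $j=\lfloor K/2\rfloor+1$, for which $\min(j,K-j+1)=\lceil K/2\rceil$.

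For the third claim, $\gamma=2\cdot1_{D_w}$ has conditional mean one given any $K-1$ shocks. The family of nonempty proper subsets of $[K]$ is therefore removable, and Lemma \ref{lem:dual} gives $d_w=K$.
\end{proof}

\subsection{Proofs for Section \ref{sec:ci}}

\begin{proof}[Proof of Theorem \ref{thm:ci}]
Let $t(k,g):=\sum_{i:\,g_k(i)=g}t_i$, so that $\sum_{k,g}t(k,g)^2\le Ks\Lambda^2$. The Efron--Stein inequality \citep{steele} implies that a function of independent variables has variance at most $\frac12\sum_vb_v^2$ if changing variable $v$ changes it by at most $b_v$. Hence a function of the shocks that changes by at most $Ct(k,g)$ when $A_{kg}$ changes has variance at most $Cs\Lambda^2$.

\emph{Part 1.} Given their shared shocks, $O_i$ and $O_j$ are independent and identically distributed. By Jensen's inequality, $E[O_iO_j]\ge\nu(D)^2$. So $\hat V$ is well defined and unbiased for $V:=\Var(n\hat\mu)$. By orthogonality, \eqref{eq:comp} and \eqref{eq:kkt},
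\[
\sum_j|\Cov(\gamma_i,\gamma_j)|\le C\sum_{T\in\cT}\sum_{j\in c_T(i)}\theta_{iT}\theta_{jT}=Ct_i .
\]
Thus $|\hat V|\le C\Lambda$, which gives the bound on the length. Changing $A_{kg}$ affects only the terms with $i$ or $j$ in that cluster, so it changes $\hat V$ by at most $Ct(k,g)$. Hence $\Var\hat V\le Cs\Lambda^2$, and $P(\hat V+s^{1/3}\Lambda<V)\le Cs^{1/3}$. Since $P(n|\hat\mu-\mu|>\sqrt{V/\alpha})\le\alpha$, the coverage bound follows.

\emph{Part 2.} Let $\epsilon=(1-\alpha)/4$, and take $M$ and $u$ from the proof of Theorem \ref{thm:main}. The variable $X:=\one'Mu=\sum_ir_ip^{\cH_i}(A_i)$ changes by at most $Ct(k,g)$ when $A_{kg}$ changes. By \eqref{eq:gain} and Chebyshev's inequality, $P(X<\Lambda/4)\le Cs\le\epsilon$ if $\kappa$ is small enough.

Let $\xi$ have independent coordinates with density $\cos^2(\pi x/2)$ on $[-1,1]$, and use the prior $y=2^{-K}M\xi\in[-1,1]^n$. Let $\varphi$ be the density of $\xi$. For any vector $v$, the total variation distance between $\xi$ and $\xi+v$ is at most
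\[
\big\|\sqrt{\varphi}-\sqrt{\varphi(\cdot-v)}\big\|\le\|v'\nabla\sqrt\varphi\|=\frac\pi2|v| ,
\]
with norms taken with respect to Lebesgue measure.

Let $I$ be the interval, taken to be empty on data outside the model. Fix shocks with $X\ge\Lambda/4$, and let $\eta>0$. Adding $\eta u$ to $\xi$ leaves the data unchanged and raises $\mu$ by at least $\Delta:=2^{-K}\eta\Lambda/(4n)$. Let $F$ be the set of $\xi$ for which $I$ contains $\mu$ and has length less than $\Delta$. The sets $F+j\eta u$, for $j=0,\dots,L-1$, are disjoint, since otherwise one such interval would contain two points at least $\Delta$ apart. By \eqref{eq:length}, each of them has probability at least $P(\xi\in F)-(\pi/2)L\eta\sqrt{C_1\Lambda}$. Hence,
\[
P(\xi\in F)\le\frac1L+\frac\pi2L\eta\sqrt{C_1\Lambda}\le2\epsilon
\]
for $L=\lceil1/\epsilon\rceil$ and $\eta=2\epsilon/(\pi L\sqrt{C_1\Lambda})$.

Averaging the coverage requirement over the prior now gives $4\epsilon\le\epsilon+2\epsilon+P(\text{length}(I)\ge\Delta)$. The average expected length is thus at least $\epsilon\Delta$, which is a positive constant times $\sqrt\Lambda/n$.
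\end{proof}

\subsection{Proofs for Section \ref{sec:general}}

\begin{proof}[Proof of Theorem \ref{thm:local}]
The upper bound follows from \eqref{eq:hoeffding}. For the lower bound, suppose $\Phi>0$. Let $\Sigma=(\Sigma^{Tc})$ range over collections of correlation matrices, with one matrix indexed by the units of $c$ for each $T\subseteq[K]$ and $c\in\cC_T$. For square-integrable functions $e_i$ of $A_i$, define the random vector
\[
L_\Sigma e:=\Big((\Sigma^{Tc})^{1/2}(P_Te_i)_{i\in c}\Big)_{T,c},\qquad\text{and let}\qquad F(\gamma,\Sigma):=E|L_\Sigma(\one-\gamma)|^2 .
\]
Each maximum in $\Phi$ is attained at a vector of signs $y$, and $yy'$ is a correlation matrix. So $\Phi\le\inf_\gamma\max_\Sigma F$. The function $F$ is continuous and convex in $\gamma$, and it is linear in $\Sigma$, which ranges over a compact convex set. By the minimax theorem of \citet{sion}, the infimum and maximum can be exchanged. Fix $\Sigma$ with $F^*:=\inf_\gamma F(\gamma,\Sigma)\ge\Phi$.

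Consider the Hilbert space of square-integrable random vectors $u=(u^{Tc})$ in which $u^{Tc}$ is a function of $A_{Tc}$ with $P_Tu^{Tc}=u^{Tc}$. It contains the range of $L_\Sigma$. Let $u$ be the projection of $L_\Sigma\one$ on the orthogonal complement of $L_\Sigma\Gamma$. Then $E|u|^2=E[u'L_\Sigma\one]=F^*$.

Define $M$ by $(M\xi)_i=\sum_T\big((\Sigma^{Tc_T(i)})^{1/2}\xi^{Tc_T(i)}\big)_i$. Its rows have squared norm $2^K$, and $(Mu)_i$ is a function of $A_i$. Since $P_T$ is an orthogonal projection,
\[
E[u'L_\Sigma e]=\sum_iE[(Mu)_i\,e_i].
\]
Taking $e_i=O_i(Mu)_i$, which defines an element of $\Gamma$, shows that $O_i(Mu)_i=0$ almost surely. Taking $e=\one$ shows that $E[\one'Mu]=F^*$. Lemma \ref{lem:hidden} gives $n^2\cR(\mu)\ge(2/\pi)2^{-K}F^*$.
\end{proof}

The last two proofs use a standard consequence of symmetry.

\begin{lemma}\label{lem:sym}
Let $e$ be a square-integrable random array on a complete grid, with a distribution that is invariant to relabelling each dimension separately. Then $E[ee']=\sum_{U:\,f_U>0}f_U^{-1}E|\Pi_Ue|^2\,\Pi_U$.
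\end{lemma}

\begin{proof}
An entry of $E[ee']$ depends only on which coordinates of its two indices agree. The matrix is therefore a linear combination of Kronecker products of identity and all-ones matrices, and hence of the orthogonal projections $\Pi_U$. Multiplying by $\Pi_U$ and taking traces gives the coefficients.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unknown}]
Let $N$ record how many clusters on each dimension receive each value of the shock. Given $N$, the shocks are uniformly and independently arranged on each dimension, whatever $\nu$ is. Among all weights that depend on the arrangement and vanish on unobserved units, choose those that minimize the worst-case conditional risk. The minimum is attained, since the objective is continuous and coercive on a finite-dimensional space. The resulting estimator does not depend on $\nu$. The estimator $\hat\mu$ in \eqref{eq:est} for the true $\nu$ is among the candidates, so it suffices to show that
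\[
E\sup_yE[n^2(\hat\mu-\mu)^2\mid N]\le C\Lambda .
\]

The error $n(\hat\mu-\mu)$ is a sum of at most $C$ terms, one for each removable $\cA$ and each $T\in\cT\setminus\cA$. Each term has the form $z'e$. Here $e$ is the array of values of $P_T\gamma^\cA$ on the complete grid of cluster labels on the dimensions in $T$. The vector $z$ has entry $\sum_{i\in c}\theta_i(\cA)y_i$ at the label of $c\in\cC_T$, and zero at labels that contain no unit. Since $T\notin\cA$, we have $|z|^2\le\sum_c\ell_{Tc}^2\le\Lambda$.

By Lemma \ref{lem:sym}, $E[ee'\mid N]=\sum_U\lambda_U(N)\Pi_U$ with $\lambda_U(N)\ge0$. Unconditionally, the entries of $e$ are orthogonal, so $E\lambda_U(N)=\|P_T\gamma^\cA\|^2\le C$. Hence $E\sup_yE[(z'e)^2\mid N]\le\Lambda\sum_UE\lambda_U(N)\le C\Lambda$. Summing over the terms with the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gls}]
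In both parts the minimizer is unique, and $\Sigma$ is invariant to relabelling. So $e:=\hat\gamma-\one$ satisfies the condition of Lemma \ref{lem:sym}, and
\begin{equation}\label{eq:glsrisk}
E(\hat\gamma'y-n\mu)^2=\sum_U\frac{|\Pi_Uy|^2}{f_U}E|\Pi_Ue|^2 .
\end{equation}
Let $Q:=e'\Sigma e$.

\emph{Part 1.} Here $\Sigma=MM'$, where $M$ is the incidence matrix of units and pairs $(T,c)$. The rows of $M$ have squared norm $2^K$. Also, $\Sigma=\sum_U\sigma_U^2\Pi_U$ with
\[
\sigma_U^2=\sum_{T\supseteq U}\frac{n}{\prod_{k\in T}m_k}\ge\frac{n}{2^Kf_U}.
\]
Since $|\Pi_Uy|^2\le n$, the right side of \eqref{eq:glsrisk} is at most $2^KEQ$. If $EQ=0$, there is nothing more to prove. Otherwise, the first-order condition in \eqref{eq:gls} says that $\Sigma e$ vanishes on the observed units, so $\hat\gamma'\Sigma e=0$. With $u=-M'e$, the vector $Mu$ vanishes on the observed units, and $\one'Mu=|u|^2=Q$. Lemma \ref{lem:hidden} gives $n^2\cR(\mu)\ge(2/\pi)2^{-K}EQ$.

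\emph{Part 2.} Now $\Pi_\emptyset e=0$, so \eqref{eq:glsrisk} is at most $EQ$ on the class. The first-order condition says that $\Sigma e$ equals some constant $\lambda$ on the observed units. Since $\Sigma\one=0$, we have $Q=\hat\gamma'\Sigma e=n\lambda$. The vector $v:=\lambda\one-\Sigma e$ therefore vanishes on the observed units and satisfies
\[
\one'v=Q,\qquad\sum_{U\in\cT}\sigma_U^{-2}|\Pi_Uv|^2=Q .
\]

Take any $\sigma_\emptyset>0$. Use the prior under which the components $\Pi_Uy$, for $U\subseteq[K]$, are independent, with densities on the range of $\Pi_U$ proportional to
\[
\Big(1-\frac{|x|^2}{\sigma_U^2f_U}\Big)_+^{b_U},\qquad b_U:=1+\sqrt{f_U}\ge2 .
\]
The joint density $\varphi$ is continuously differentiable, with compact support contained in the class. Dropping the subscript $U$, the variable $\rho=|x|^2/(\sigma^2f)$ has a Beta$(f/2,b+1)$ distribution, so $E[\rho/(1-\rho)^2]=f(f+2b)/\{4b(b-1)\}$. By rotational symmetry, the Fisher information matrix of the component is $J_U$ times the identity, where
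\[
J_U=\frac{4b^2}{\sigma^2f^2}E\frac{\rho}{(1-\rho)^2}=\frac1{\sigma^2}\,\frac{b}{b-1}\Big(1+\frac{2b}f\Big)\le\frac{(1+f^{-1/2})^4}{\sigma^2}.
\]
For $U\in\cT$, this is at most $\omega/\sigma_U^2$, where $\omega$ is the factor in the theorem.

Fix the indicators, and let $\delta$ be an estimator of $\one'y$ with finite worst-case risk. It is constant along the direction $v$. Integrating by parts along $v$ gives $E[(\delta-\one'y)\,v'\nabla\log\varphi]=\one'v=Q$, with the expectation taken over the prior. If $Q>0$, the Cauchy--Schwarz inequality gives
\[
E(\delta-\one'y)^2\ge\frac{Q^2}{\omega Q+J_\emptyset|\Pi_\emptyset v|^2}.
\]
Average over the finitely many values of the indicators, and let $\sigma_\emptyset\to\infty$, so that $J_\emptyset\to0$. The worst-case risk of $\delta$ is at least $EQ/\omega$, as required.
\end{proof}

\end{document}
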